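# Exact Rényi and f-Divergence Guarantees for Private Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Private selection runs a differentially private mechanism a random number of times and releases the best result. Koskela, Redberg and Wang (2024) bounded the $f$-divergences of this algorithm in terms of the base mechanism. We determine the exact worst-case value when the number of runs is Poisson or truncated negative binomial and $f''(e^\epsilon)$ is positive and log-concave in $\epsilon$. This includes the Rényi divergences of all finite positive orders, and the base mechanism may have any dominating pair. The worst case is attained by a score that is U-shaped in the privacy loss. As applications, we obtain the optimal $(\epsilon,\delta)$-guarantee for a selection followed by a Gaussian mechanism, and the exact exponent of $\delta$ for many adaptively composed selections. We also show that composing selections through their privacy profile can overstate $\epsilon$ by a factor approaching two, however tightly that profile is computed.

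## 1 Introduction

A model trained with differential privacy (DP) is usually the winner among several training runs. The losing runs are discarded, but they helped decide which model is released, so the privacy analysis has to account for them.

Composition charges for every run. Liu and Talwar (2019) showed that a random number of runs is much cheaper: the best of a geometric number of $\epsilon$-DP runs is $3\epsilon$-DP. Papernot and Steinke (2022) proved Rényi DP (RDP) bounds for Poisson and truncated negative binomial numbers of runs. The main theorem of Koskela et al. (2024) extends their argument to all $f$-divergences and leads to sharper $(\epsilon,\delta)$-bounds. Xiang et al. (2026) gave bounds based on trade-off functions. They found a gap between those bounds and their audits, and identified the score function as a key factor in it. Other work changes the algorithm (Cohen et al., 2023; Ghazi et al., 2025) or bounds the cost of many selections up to constant factors (Cohen and Lyu, 2023).

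The bounds of Papernot and Steinke and of Koskela et al. give each output its worst possible rank. A single score cannot do this for all outputs at once. To find the true cost one must optimize over whole rankings, and the worst ranking depends on the divergence.

We solve this optimization problem for both families of distributions used by Papernot and Steinke, and for a class of divergences that contains the Rényi, Kullback–Leibler (KL), Hellinger and Jensen–Shannon divergences. The answer, Theorem 4.1, is an explicit double integral. It is attained, so it cannot be improved using only a dominating pair of the base mechanism. The theorem of Koskela et al. has wider scope, since it allows every distribution of the number of runs and every convex $f$. In particular, we do not treat the binomial distribution.

Exact $f$-divergences matter when selection is one step of a longer analysis. Our first application is tuning followed by a final Gaussian training step. Our second is a long sequence of adaptively chosen selections. For the latter, we prove that composing a dominating pair of the selection algorithm cannot recover our bounds.

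## 2 Preliminaries

All output spaces are standard Borel. For convex $f:(0,\infty)\to\mathbb R$, let $F(x,y)=yf(x/y)$, extended to $x=0$ and $y=0$ by limits, and let
$$H_f(P\|P')=\int F(dP,dP').$$
The hockey-stick divergence $H_{e^\epsilon}$ corresponds to $f(x)=[x-e^\epsilon]_+$. For $\alpha>1$, the Rényi divergence is $D_\alpha=\frac1{\alpha-1}\log H_f$ with $f(x)=x^\alpha$. We write $D_1$ for the KL divergence.

A pair $(P,P')$ *dominates* $(Q,Q')$ if $H_{e^\epsilon}(Q\|Q')\le H_{e^\epsilon}(P\|P')$ for all real $\epsilon$. It is a *dominating pair* of a mechanism if it dominates the output distributions on all neighboring datasets (Zhu et al., 2022).

**Lemma 2.1** (Blackwell, 1953; see Dong et al., 2022). *The pair $(P,P')$ dominates $(Q,Q')$ if and only if some Markov kernel maps $P$ to $Q$ and $P'$ to $Q'$.*

**The selection algorithm.** The algorithm draws $K$ and runs the base mechanism $K$ times independently. It returns an output of highest score, breaking ties at random. The score is a real function of the output. If $K=0$, it returns a separate symbol. We write $Q,Q'$ for the laws of one run on two neighboring datasets, and $A,A'$ for the laws of the selected output. Given $(P,P')$ and the law of $K$, define
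$$H_f^*=\sup H_f(A\|A'),\qquad \epsilon^*(\alpha)=\sup D_\alpha(A\|A').$$
Both suprema are over all scores and all $(Q,Q')$ dominated by $(P,P')$.

**The number of runs.** Let $m=\mathbb E K$, $\varphi(x)=\mathbb E x^K$ and $w(a)=\varphi'(1-a)$. Throughout, $K$ has one of two laws.

- The truncated negative binomial distribution $\mathcal D_{\eta,\gamma}$, with $\eta>-1$ and $0<\gamma<1$. Here $K\ge1$ and $w(a)=m(1+\kappa a)^{-\beta}$, where $\beta=\eta+1$ and $\kappa=(1-\gamma)/\gamma$. The case $\eta=1$ is geometric.
- The Poisson distribution. Here $w(a)=me^{-ma}$, and we set $\kappa=0$.

For $a,b\in[0,1]$ put
$$z=\log\frac{w(a)}{w(b)},\qquad \rho=\frac{1+\kappa a}{1+\kappa b}.\tag{2.1}$$
In both cases $e^z|w'(b)|=\rho|w'(a)|$.

**Definition 2.2.** A function $f\in C^2(0,\infty)$ is *admissible* if $k(\epsilon)=e^\epsilon f''(e^\epsilon)$ is positive and log-concave on $\mathbb R$.

The functions $x^\alpha$ for $\alpha>1$, $-x^\alpha$ for $0<\alpha<1$, $x\log x$ and $-\log x$ are admissible, because $\log k$ is affine. The Jensen–Shannon divergence has $k\propto1/(1+e^\epsilon)$, which is also log-concave. By Taylor's formula, $k$ is the weight that $H_f$ puts on the privacy profile:
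$$H_f(P\|P')=f(1)+\int_{\mathbb R}\Big(H_{e^\epsilon}(P\|P')-[1-e^\epsilon]_+\Big)k(\epsilon)\,d\epsilon.\tag{2.2}$$
The integrand is nonnegative.

## 3 Rényi Divergences for a Poisson Number of Runs

We begin with a case that has a short direct solution and already shows the shape of the worst score. Write $L=dP/dP'$ and $c(L)=\alpha L-\alpha+1$.

**Theorem 3.1.** *Let $K\sim\mathrm{Poisson}(m)$, $\alpha>1$ and $D_\alpha(P\|P')<\infty$. Put $M=\int L^\alpha dP'$ and, for $0\le n\le M$,*
$$\tau^*(n)=\min\Big\{\int h\,c(L)\,dP' :\ 0\le h\le1,\ \int hL^\alpha dP'=n\Big\}.$$
*Then*
$$e^{(\alpha-1)\epsilon^*(\alpha)}=e^{-m}+m\int_0^Me^{-m\tau^*(n)}\,dn.$$
*This is attained by $(P,P')$ when outputs with smaller $c(L)/L^\alpha$ are preferred, and ties are broken by an independent uniform variable included in the output.*

This ranking is a version of Rothkopf's (1966) index rule for scheduling with discounting, here with processing times that may be negative. The index $c(L)/L^\alpha$ increases up to $L=1$ and then decreases. So the worst score favors both tails of the privacy loss.

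**Theorem 3.2.** *Let $K\sim\mathrm{Poisson}(m)$, and let $P,P'$ be mutually absolutely continuous with $D_1(P\|P')<\infty$. Let $\ell_1,\ell_2,\dots$ be independent copies of $\log L$ under $P$, independent of $K$. Then, with an empty maximum equal to zero,*
$$\epsilon^*(1)=\mathbb E\max_{i\le K}\big(e^{-\ell_i}-1+\ell_i\big).$$

For example, let $P=\mathcal N(\mu,1)$ and $P'=\mathcal N(0,1)$. By dominated convergence, $\epsilon^*(1)/\mu^2\to\frac12\mathbb E\max_{i\le K}Z_i^2$ as $\mu\to0$, where the $Z_i$ are standard normal. This limit is asymptotic to $\log m$ for large $m$. In comparison, for $m>1$ the bound of Papernot and Steinke is at least $\alpha\mu^2/2+\frac{\log m}{\alpha-1}\ge\mu\sqrt{2\log m}$ at every order.

## 4 General Formula for Private Selection

For a finite output space, Koskela et al. (2024, Theorem 4.1) prove that
$$H_f(A\|A')\le\sum_yF\big(Q(y)\varphi'(q_y),\,Q'(y)\varphi'(q'_y)\big),$$
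where $(q_y,q_y')$ results from a common post-processing of $(Q,Q')$ that depends on $y$. To state the exact value, we first sort the outputs of the dominating pair by privacy loss.

For $p\in[0,1]$, write $\bar p=1-p$ and $\ell(p)=\log(p/\bar p)\in[-\infty,\infty]$. Let $u\mapsto\theta_u$, for $0<u<2$, be the nondecreasing rearrangement of $dP/d(P+P')$ with respect to $P+P'$. The *canonical pair* $(\theta_u\,du,\ \bar\theta_u\,du)$ has the same $f$-divergences as $(P,P')$, and we identify the two. Its privacy loss at $u$ is $\ell_u=\ell(\theta_u)$.

A score on $(0,2)$ is *U-shaped* if, for some $u^*\in[0,2]$, it strictly decreases on $(0,u^*)$ and strictly increases on $(u^*,2)$.

With $z$ and $\rho$ as in (2.1), define
$$C_{a,b}(p,q)=|w'(a)|\int_{\ell(p)}^{\ell(q)}\big(\rho e^s\bar p\bar q-pq\big)\,k(s+z)\,ds.\tag{4.1}$$
This is the rate at which the divergence changes when mass of type $p$ is moved just ahead of mass of type $q$, given that the better outputs have probabilities $a$ and $b$ on the two datasets. For $u\le v$ put
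$$a(u,v)=1-\int_u^v\theta,\qquad b(u,v)=1-\int_u^v\bar\theta,\qquad C(u,v)=C_{a(u,v),\,b(u,v)}(\theta_u,\theta_v).$$

**Theorem 4.1.** *Let $K$ be Poisson or truncated negative binomial. Let $f$ be admissible, and let $(P,P')$ be any pair with $H_f(P\|P')<\infty$. Then*
$$H_f^*=f(1)\,\mathbb P(K=0)+\int_0^2F\Big(w\big(a(0,v)\big)\theta_v,\ w\big(b(0,v)\big)\bar\theta_v\Big)dv+\iint_{0<u<v<2}[C(u,v)]_+\,du\,dv.$$
*The supremum is attained by the canonical pair with a U-shaped score.*

The first two terms are the divergence for a score that increases with the privacy loss. The last term is what the worst score adds to it.

The proof is in Appendix C. It first shows that some U-shaped score is optimal, and then that one U-shaped score collects every favorable interchange. The first step studies the contact set of a first-order condition, in the spirit of the analysis of single-dipped matchings by Kolotilin et al. (2023). It also uses the sign-change property of log-concave kernels (Karlin, 1968). The second step adapts the Green's theorem method of Miele (1962).

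**Remark 4.2.** Suppose $(P,P')$ dominates $(P',P)$, as it does for Gaussian DP and for $(\epsilon,\delta)$-DP. Then the worst case is realized by a mechanism with this dominating pair: sample from the first canonical distribution if a fixed record is present, and from the second otherwise. For Gaussian DP this is the one-dimensional Gaussian mechanism, up to a monotone change of variable.

Some restriction on $f$ is needed.

**Proposition 4.3.** *For $f(x)=10[x-\frac15]_++[x-4]_+$, there are a four-point pair $(P,P')$ and a Poisson $K$ for which no U-shaped score attains $H_f^*$.*

## 5 Specific Bounds for Private Selection

### 5.1 Truncated Negative Binomial Distribution

The RDP bound to compare with is the following.

**Theorem 5.1** (Papernot and Steinke, 2022). *Let $K\sim\mathcal D_{\eta,\gamma}$, $\alpha>1$ and $\hat\alpha\ge1$. If the base mechanism is $(\alpha,\epsilon)$-RDP and $(\hat\alpha,\hat\epsilon)$-RDP, then*
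$$D_\alpha(A\|A')\le\epsilon+\beta\Big(1-\frac1{\hat\alpha}\Big)\hat\epsilon+\frac{\beta\log(1/\gamma)}{\hat\alpha}+\frac{\log m}{\alpha-1}.$$

When a dominating pair is known, Theorem 4.1 gives the optimal replacement. It suffices to evaluate (4.1) with $k(\epsilon)=\alpha(\alpha-1)e^{(\alpha-1)\epsilon}$.

**Corollary 5.2.** *Let $K\sim\mathcal D_{\eta,\gamma}$, $\alpha>1$ and $D_\alpha(P\|P')<\infty$. Put $L_u=e^{\ell_u}$. With $a,b,\rho$ evaluated at $(u,v)$, put*
$$W(u,v)=m\,\frac{(1+\kappa b)^{\beta(\alpha-1)}}{(1+\kappa a)^{\beta\alpha}},$$
$$G(u,v)=(\alpha-1)\rho\,(L_v^\alpha-L_u^\alpha)-\alpha L_uL_v(L_v^{\alpha-1}-L_u^{\alpha-1}).$$
*Then*
$$e^{(\alpha-1)\epsilon^*(\alpha)}=\int W(0,v)L_v^\alpha\,P'(dv)+\beta\kappa\iint_{u<v}\frac{W(u,v)\,[G(u,v)]_+}{1+\kappa a(u,v)}\,P'(du)P'(dv).$$

### 5.2 Pure DP Candidates

For an $\epsilon_0$-DP base mechanism and $K\sim\mathcal D_{\eta,\gamma}$, selection is $(\eta+2)\epsilon_0$-DP (Papernot and Steinke, 2022; Koskela et al., 2024). At a fixed Rényi order and for small $\epsilon_0$, this overhead disappears.

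**Proposition 5.3.** *Let the base mechanism be $\epsilon_0$-DP, and let $K$ be Poisson or truncated negative binomial. If $\alpha>1$ and $(\alpha-1)(e^{\epsilon_0}-1)<1$, then*
$$D_\alpha(A\|A')\le-\epsilon_0-\frac{\log\big(1-(\alpha-1)(e^{\epsilon_0}-1)\big)}{\alpha-1}.$$

The bound does not depend on $m$ or $\eta$. For fixed $\alpha$ it equals $\alpha\epsilon_0^2/2+O(\epsilon_0^3)$, which to leading order is the cost of one run of randomized response. A similar saving is known for the exponential mechanism through its bounded range property (Durfee and Rogers, 2019; Cesar and Rogers, 2021).

## 6 Applications

### 6.1 Tuning Followed by a Gaussian Mechanism

Selected hyperparameters are often used to train a further model (see Koskela and Kulkarni, 2023). Suppose this step is $\mu$-Gaussian DP with $\mu>0$. That is, for every selected output it is dominated by the pair $N=\mathcal N(\mu,1)$, $N'=\mathcal N(0,1)$.

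**Corollary 6.1.** *The largest possible value of $H_{e^\epsilon}$ for the joint release of the selected output and the result of the final step is $H_f^*$, where*
$$f(x)=\int[x\,dN-e^\epsilon dN']_+.$$
*Theorem 4.1 applies to this $f$ for every $(P,P')$, with $k$ the density of $\mathcal N(\epsilon-\mu^2/2,\mu^2)$.*

### 6.2 Composition of Many Selections

Consider $T$ selections, each with a fresh copy of $K$. The base mechanism and the score in each round may depend on earlier outputs, provided the base mechanism is dominated by $(P,P')$. Let $\delta_T(\epsilon)$ be the supremum of $H_{e^\epsilon}$ over all such procedures. Accounting with the curve $\epsilon^*$ gives the correct exponent.

**Theorem 6.2.** *Suppose $D_\alpha(P\|P')<\infty$ for all $\alpha>1$. Let*
$$I(x)=\sup_{\alpha>1}(\alpha-1)\big(x-\epsilon^*(\alpha)\big).$$
*Then $\delta_T(Tx)\le e^{-TI(x)}$ for all $T$ and $x$. If $\lim_{\alpha\downarrow1}\epsilon^*(\alpha)<x<\lim_{\alpha\to\infty}\epsilon^*(\alpha)$, then*
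$$\lim_{T\to\infty}\frac1T\log\delta_T(Tx)=-I(x).$$

For a numerical example, take $T=10^4$ selections from $0.01$-DP candidates, a geometric $K$ of any mean, and $\delta=10^{-6}$. Proposition 5.3 at $\alpha=6$ gives
$$\epsilon\le T\epsilon^*(6)+\tfrac15\log(1/\delta)<5.9.$$
The $3\epsilon_0$-DP guarantee, with its standard RDP bound $\alpha(3\epsilon_0)^2/2$ and the same conversion at the best order, gives about $20.3$.

Another way to account for $T$ selections is to bound the privacy profile of one selection, form a dominating pair, and compose that pair $T$ times. This is lossy even if the profile is known exactly.

**Proposition 6.3.** *Let $K\sim\mathrm{Poisson}(m)$ and $\epsilon_0>0$. Suppose $(B_m,B_m')$ dominates $(A,A')$ for every $\epsilon_0$-DP base mechanism and every score. Then*
$$\liminf_{m\to\infty}D_1(B_m\|B_m')\ge4\sinh^2(\epsilon_0/2)\ge\epsilon_0^2.$$

Fix $\delta\in(0,1)$ and let $T\to\infty$. By the law of large numbers, composing $(B_m,B_m')$ gives an $\epsilon$ with $\liminf\epsilon/T\ge D_1(B_m\|B_m')$. Proposition 5.3 with $\alpha\downarrow1$ shows that the true value satisfies
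$$\limsup\epsilon/T\le e^{\epsilon_0}-1-\epsilon_0=\epsilon_0^2/2+O(\epsilon_0^3).$$
So for small $\epsilon_0$ and large $m$, the profile-based route loses at least a factor of $2-o(1)$.

## 7 Conclusions

We have determined the worst-case Rényi divergence, and more generally every admissible $f$-divergence, of private selection with a Poisson or truncated negative binomial number of runs. Two problems are left open. One is the binomial distribution, for which $\kappa$ is negative and two monotonicity steps in our proof reverse. The other is the exact value for convex $f$ outside the admissible class, where Proposition 4.3 shows that other rankings can be worse.

## Appendix A. Reduction to Schedules

Let $\nu$ be the image of Lebesgue measure on $(0,2)$ under $\theta$, so that $\int p\,d\nu=\int\bar p\,d\nu=1$. A *schedule* is a measure $\pi$ on pairs $(p,t)\in[0,1]\times[0,2]$ whose first marginal is $\nu$ and whose second marginal has no atoms. It is *normalized* if the second marginal is Lebesgue measure. We call $t$ the time, and earlier outputs are better. Put
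$$a_t=\int_{s\le t}p\,d\pi(p,s),\qquad b_t=\int_{s\le t}\bar p\,d\pi(p,s),$$
$$g(a,b;p)=F\big(w(a)p,\,w(b)\bar p\big),\qquad J(\pi)=\int g(a_t,b_t;p)\,d\pi(p,t).$$

**Lemma A.1.** *For every convex $f$,*
$$H_f^*=f(1)\,\mathbb P(K=0)+\sup_\pi J(\pi).$$
*The supremum may be taken over all schedules or over normalized ones.*

*Proof.* Given a schedule, take the base pair $(p\,d\pi,\ \bar p\,d\pi)$ and the score $-t$. This pair has the same hockey-stick divergences as $(P,P')$, and ties have probability zero. Given $K=n\ge1$, the selected output on the first dataset has law $n(1-a_t)^{n-1}p\,d\pi$. Averaging over $K$, as in Papernot and Steinke (2022), gives $w(a_t)p\,d\pi$. On the second dataset we get $w(b_t)\bar p\,d\pi$. Hence $H_f(A\|A')=f(1)\mathbb P(K=0)+J(\pi)$.

Conversely, take any dominated pair and any score $S$. By Lemma 2.1, a run can be generated by drawing $p$ from $p\,d\nu$ or $\bar p\,d\nu$, and then drawing the output $y$ from a common kernel. Attach an independent uniform tie-breaker $\xi$. Let $t$ be the mass, under the sum of the two laws, of the triples that beat $(p,y,\xi)$ in the lexicographic order of $(S(y),\xi)$.

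Under this sum, $t$ has Lebesgue distribution on $[0,2]$, so the distribution of $(p,t)$ is a normalized schedule $\pi$. Almost surely the selected run has the least $t$. The likelihood ratio depends only on $p$. Therefore the two laws of $(p,t)$ are $p\,d\pi$ and $\bar p\,d\pi$, and the conditional law of $y$ given $(p,t)$ is common to both. So $(A,A')$ is a post-processing of the selected pair in the first paragraph, and the data processing inequality finishes the proof. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

For a schedule, write $L=p/\bar p$ and
$$n_t=\int_{s\le t}L^\alpha\bar p\,d\pi,\qquad \tau_t=\alpha a_t-(\alpha-1)b_t=\int_{s\le t}c(L)\bar p\,d\pi.\tag{B.1}$$
For $f(x)=x^\alpha$ we have $J(\pi)=m\int e^{-m\tau_t}\,dn_t$.

Let $h(p)$ be the conditional probability, given $p$, that the time is at most $t$. This choice of $h$ shows that $\tau_t\ge\tau^*(n_t)$. Since $n_t$ increases continuously from $0$ to $M$,
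$$J(\pi)\le m\int_0^Me^{-m\tau^*(n)}\,dn.$$
Now schedule the outputs in increasing order of $c(L)/L^\alpha$, starting with those where $L=0$. The Neyman–Pearson lemma gives $\tau_t=\tau^*(n_t)$ whenever $n_t>0$, so equality holds. Apply Lemma A.1. ∎

### B.2 Proof of Theorem 3.2

For $f(x)=x\log x$,
$$J(\pi)=\int\big(\ell(p)+m(b_t-a_t)\big)\,me^{-ma_t}p\,d\pi.$$
Since $b_t-a_t$ vanishes at both endpoints, integration by parts gives
$$\int m(b_t-a_t)\,me^{-ma_t}\,da_t=\int me^{-ma_t}\,d(b_t-a_t)=\int\big(e^{-\ell(p)}-1\big)me^{-ma_t}p\,d\pi.$$
Thus $J(\pi)$ is the expectation of $e^{-\ell}-1+\ell$ at the selected run, counted as zero when $K=0$. This is the familiar intensity form of the KL divergence between point processes. It is at most the expected maximum over the runs, with equality when runs are ranked by this quantity. ∎

## Appendix C. Proofs for Section 4

The function $C_{a,b}(p,q)$ is antisymmetric in $(p,q)$. For $p<q$,
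$$\rho\le e^{\ell(p)}\ \Rightarrow\ C_{a,b}(p,q)<0,\qquad \rho\ge e^{\ell(q)}\ \Rightarrow\ C_{a,b}(p,q)>0.\tag{C.1}$$
Indeed, in the first case the bracket in (4.1) is at most $p(e^s\bar q-q)<0$. In the second it is at least $q(e^s\bar p-p)>0$.

Call an admissible $f$ *regular* if $\int(1+e^\epsilon)k(\epsilon)\,d\epsilon<\infty$. Sections C.1 and C.2 assume that $f$ is regular. Section C.3 removes this assumption.

### C.1 The First-Order Condition

Adding an affine function to $f$ changes $J$ by a constant and leaves $C$ unchanged. So we may take
$$F(x,y)=-\int\min(x,e^\epsilon y)\,k(\epsilon)\,d\epsilon.$$
Its partial derivatives are
$$F_1=-\int_{\log(x/y)}^\infty k(\epsilon)\,d\epsilon,\qquad F_2=-\int_{-\infty}^{\log(x/y)}e^\epsilon k(\epsilon)\,d\epsilon.$$
It follows that $g$, $\partial_ag$ and $\partial_bg$ are continuous on $[0,1]^3$, and that all three vanish for $p\in\{0,1\}$. For $0<p<1$ both derivatives are positive, because $w'<0$.

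Write $\nabla_q=q\,\partial_a+\bar q\,\partial_b$. Direct calculation, using $e^z|w'(b)|=\rho|w'(a)|$, gives
$$\nabla_p\,g(a,b;q)-\nabla_q\,g(a,b;p)=C_{a,b}(p,q),\tag{C.2}$$
$$\frac{\partial^2}{\partial p^2}g(a,b;p)=\frac{w(a)\,k(\ell(p)+z)}{p\,\bar p^{\,2}}\qquad(0<p<1).\tag{C.3}$$

Normalized schedules form a weakly compact set. Along a weakly convergent sequence, the 1-Lipschitz functions $a_t$ and $b_t$ converge pointwise, hence uniformly. So $J$ is continuous on this set and has a maximizer $\pi$. By Lemma A.1, $\pi$ maximizes $J$ among all schedules.

Let $\Gamma$ be the support of $\pi$. It is compact, and each section $\Gamma_t=\{p:(p,t)\in\Gamma\}$ is nonempty. Write $\rho_t,z_t$ for the values of (2.1) at $(a_t,b_t)$. Define the continuous function
$$\Phi_t(p)=g(a_t,b_t;p)+\int_{r>t}\nabla_p\,g(a_r,b_r;q)\,d\pi(q,r).$$

**Lemma C.1.** *If $(p,t)\in\Gamma$, then $\Phi_t(p)=\max_s\Phi_s(p)$.*

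*Proof.* Let $\tilde\pi$ be any schedule. The functions $a_t,b_t$ are linear in the schedule. By Fubini's theorem, the right derivative of $J((1-h)\pi+h\tilde\pi)$ at $h=0$ is therefore $\int\Phi\,d(\tilde\pi-\pi)$. This must be nonpositive.

Suppose $\Phi_s(p)>\Phi_t(p)$ for some $s$. Move the mass in a small neighborhood of $(p,t)$ to times spread uniformly near $s$, keeping its first coordinate. The resulting schedule makes the derivative positive, a contradiction. ∎

For $s<t$ let $\Delta_{s,t}=\Phi_s-\Phi_t$. By definition,
$$\Delta_{s,t}(p)=g(a_s,b_s;p)-g(a_t,b_t;p)+c_1p+c_0\bar p,\tag{C.4}$$
where $c_1$ and $c_0$ are the $\pi$-integrals of $\partial_ag(a_r,b_r;q)$ and $\partial_bg(a_r,b_r;q)$ over $s<r\le t$. The chain rule gives
$$g(a_t,b_t;p)-g(a_s,b_s;p)=\int_{s<r\le t}\nabla_q\,g(a_r,b_r;p)\,d\pi(q,r).$$
Together with (C.2), this yields a second expression:
$$\Delta_{s,t}(p)=\int_{s<r\le t}C_{a_r,b_r}(p,q)\,d\pi(q,r).\tag{C.5}$$

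**Lemma C.2.** *Let $s<t$ and $p_1<p_2<p_3$. If $\Delta_{s,t}(p_1)\le0$ and $\Delta_{s,t}(p_3)\le0$, then $\Delta_{s,t}(p_2)<0$.*

*Proof.* Write $\Delta=\Delta_{s,t}$. The numbers $c_0,c_1$ are both zero or both positive, because their integrands vanish on the same set.

If both are zero, the claim follows from (C.4). Indeed, $g(a,b;p_2)$ strictly increases in $a$ and in $b$, and $a_t+b_t=t>s=a_s+b_s$.

Otherwise $\Delta(0)>0$ and $\Delta(1)>0$, so $0<p_1$ and $p_3<1$. Suppose $\Delta(p_2)\ge0$. The mean value theorem gives $\xi_1<\xi_2<\xi_3<\xi_4$ with
$$\Delta'(\xi_1)<0\le\Delta'(\xi_2),\qquad\Delta'(\xi_3)\le0<\Delta'(\xi_4).$$
So $\Delta''$ is positive, nonpositive and positive at three successive points. But by (C.3), $\Delta''(p)>0$ exactly when
$$\frac{k(\ell(p)+z_s)}{k(\ell(p)+z_t)}>\frac{w(a_t)}{w(a_s)}.$$
The left side is monotone in $p$ because $k$ is log-concave. Hence $\{\Delta''>0\}$ is an interval, a contradiction. ∎

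### C.2 The Maximizer Is U-Shaped

**Lemma C.3.** *If $(p_0,t_0)\in\Gamma$, then the part of $\pi$ after time $t_0$ is carried by $\{p\le p_0\}$ or by $\{p\ge p_0\}$.*

*Proof.* We may assume $0<p_0<1$ and $t_0<2$. For $t>t_0$ put $Z_t=\{p:\Delta_{t_0,t}(p)\le0\}$. Lemma C.1 gives $\Gamma_t\subset Z_t$ and $\Delta_{t_0,t}(p_0)\ge0$. By Lemma C.2, the sets
$$E_-=\{t:Z_t\subset[0,p_0]\},\qquad E_+=\{t:Z_t\subset[p_0,1]\}$$
cover $(t_0,2]$.

*Step 1: both sets are closed in $(t_0,2]$.* Let $t_n\to t>t_0$ with $t_n\in E_-$. By continuity, $\Delta_{t_0,t}\ge0$ on $(p_0,1]$. By compactness, $Z_t$ contains a point $p_1\le p_0$. If $Z_t$ also contained some $p_3>p_0$, Lemma C.2 would make $\Delta_{t_0,t}$ negative on $(p_0,p_3)$. So $t\in E_-$. The argument for $E_+$ is the same.

*Step 2: if $t\in E_-\cap E_+$, then $p=p_0$ holds $\pi$-almost everywhere during $(t_0,t]$.* At every $r\in E_-\cap E_+$ we have $Z_r=\Gamma_r=\{p_0\}$. Thus $p_0$ is an interior minimum of $\Delta_{t_0,r}$, and
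$$\Delta_{t_0,r}(p_0)=\Delta'_{t_0,r}(p_0)=0.\tag{C.6}$$
Let $E_0=\{t_0\}\cup(E_-\cap E_+)$, which is closed. If the claim fails, some component $(t_1,t_2)$ of $[t_0,t]\setminus E_0$ carries positive mass with $p\ne p_0$. By Step 1 and connectedness, this component lies in $E_+$ or in $E_-$.

Suppose it lies in $E_+$, so that only types $q\ge p_0$ occur there. Since $t_1,t_2\in E_0$, (C.6) gives $\Delta_{t_1,t_2}(p_0)=0$. By (C.5) and (C.1), this forces $\rho_r>e^{\ell(p_0)}$ for some $r\in(t_1,t_2)$. The function
$$r\mapsto\bar p_0(1+\kappa a_r)-p_0(1+\kappa b_r)$$
has the sign of $\rho_r-e^{\ell(p_0)}$. Its increments are $\kappa\int(q-p_0)\,d\pi$, which are nonnegative on the component. Hence $\rho_{t_2}>e^{\ell(p_0)}$.

Since $\Gamma$ is compact and $\Gamma_{t_2}=\{p_0\}$, there is $s\in(t_1,t_2)$ such that $e^{\ell(q)}<\rho_r$ for all $(q,r)\in\Gamma$ with $s\le r\le t_2$. By (C.1), the integrand in the expression (C.5) for $\Delta_{s,t_2}(p_0)$ is nonnegative, and it is positive where $q>p_0$. On the other hand,
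$$\Delta_{s,t_2}(p_0)=-\Delta_{t_0,s}(p_0)\le0.$$
So both sides vanish, and $q=p_0$ almost everywhere during $(s,t_2]$. Differentiating (C.5) now gives
$$\Delta'_{s,t_2}(p_0)=-\int_s^{t_2}|w'(a_r)|\,\big(\rho_r-e^{\ell(p_0)}\big)\,k(\ell(p_0)+z_r)\,dr<0.$$
By (C.6), the function $\Delta_{t_0,s}=\Delta_{t_0,t_2}-\Delta_{s,t_2}$ vanishes at $p_0$ and has a positive derivative there. It is therefore negative just to the left of $p_0$. This contradicts $s\in E_+$.

If the component lies in $E_-$, the same steps and the antisymmetry of $C$ give $\rho_{t_2}<e^{\ell(p_0)}$. They then give $q=p_0$ almost everywhere during some $(s,t_2]$, and $\Delta'_{s,t_2}(p_0)>0$. Now $\Delta_{t_0,s}$ is negative just to the right of $p_0$, contradicting $s\in E_-$.

*Step 3: conclusion.* Let $t^*\ge t_0$ be the largest time such that $p=p_0$ almost everywhere during $(t_0,t^*]$. By Step 2, $E_-$ and $E_+$ are disjoint on $(t^*,2]$. By Step 1 and connectedness, one of them contains this whole interval. ∎

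**Lemma C.4.** *For regular $f$, the canonical pair with some U-shaped score attains $H_f^*$.*

*Proof.* For $t<2$, let $I_t$ be the smallest closed interval carrying the types scheduled after time $t$. These intervals are nested, so they have a common point $p^*$. By Lemma C.3, no point of $\Gamma_t$ is interior to $I_t$.

Let $t_-$ be the first time after which no mass below $p^*$ remains, and define $t_+$ likewise for mass above $p^*$. Assume $t_-\le t_+$. The other case is the mirror image, with any atom at $p^*$ assigned to the upper part.

Suppose $(p,t),(p',t')\in\Gamma$ with $t<t'$. Then $p'$ and $p^*$ lie in $I_t$. Two configurations are impossible.

- If $p^*<p<p'$, then $p$ is interior to $I_t$.
- If $p'<p\le p^*$, then $p$ avoids the interior only when $p=p^*=\max I_t$. In that case $t_-\le t_+\le t$, which contradicts $p'\in I_t$.

So on $\{p\le p^*\}$ the measure $\pi$ is the increasing coupling of its marginals, and on $\{p>p^*\}$ it is the decreasing coupling. Put $u^*=\nu([0,p^*])$. Then $\pi$ is the image of Lebesgue measure under a map $u\mapsto(\theta_u,t(u))$, where $t(u)$ increases on $(0,u^*)$ and decreases on $(u^*,2)$. The monotonicity is strict because the time marginal has no atoms. The score $-t(u)$ is U-shaped, and the density calculation in Lemma A.1 shows that its divergence is $f(1)\mathbb P(K=0)+J(\pi)$. ∎

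### C.3 The Value of a U-Shaped Score

For a U-shaped score $S$, let $H_f[S]$ be the divergence of the selected canonical pair, and let
$$\Omega_S=\{(u,v):u<v,\ S(u)>S(v)\}.$$
Write $H_f[\uparrow]$ for the value at an increasing score. This is the sum of the first two terms in Theorem 4.1.

**Lemma C.5.** *Let $f$ be admissible with $H_f(P\|P')<\infty$. Then $C(u,v)$ is integrable, $H_f^*$ is the supremum of $H_f[S]$ over U-shaped scores, and*
$$H_f[S]=H_f[\uparrow]+\iint_{\Omega_S}C(u,v)\,du\,dv.\tag{C.7}$$

*Proof.* First let $f$ be regular, and abbreviate $g(a(u,v),b(u,v);p)$ to $g[u,v;p]$. Up to null sets, the outputs worse than $y$ form an interval $(U,V)$ with $U=y$ or $V=y$. The sections of $\Omega_S$ are
$$\{u:(u,y)\in\Omega_S\}=(0,U),\qquad\{v:(y,v)\in\Omega_S\}=(y,V).$$
Moving from $(0,y)$ to $(U,y)$ and then to $(U,V)$ gives
$$g[U,V;\theta_y]-g[0,y;\theta_y]=\int_0^U\nabla_{\theta_u}g[u,y;\theta_y]\,du-\int_y^V\nabla_{\theta_v}g[y,v;\theta_y]\,dv.$$
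Integrating over $y$ and applying (C.2) proves (C.7).

For general $f$, take $f_n$ with $f_n(1)=f(1)$ and weight $k_n(\epsilon)=k(\epsilon)e^{-\epsilon^2/n}$. Each $f_n$ is regular, since a log-concave function grows at most exponentially. By (2.2), $H_{f_n}\uparrow H_f$ for every pair. Exchanging suprema and using Lemma C.4 gives $H_f^*=\sup_SH_f[S]$.

To pass to the limit in (C.7), we need an integrable majorant. Let $Z=\log(w(0)/w(1))$, so that $|z|\le Z$. Substitute $\epsilon=s+z$ in (4.1). For $k$ and for every $k_n$, the quantity $|C(u,v)|$ is at most a fixed constant times
$$\int\mathbf 1\{\ell_u<\epsilon+Z,\ \ell_v>\epsilon-Z\}\,\big(e^{\epsilon+Z}\bar\theta_u\bar\theta_v+\theta_u\theta_v\big)\,k(\epsilon)\,d\epsilon.$$
Integrate the coefficient of $k(\epsilon)$ over $u$ and $v$. For $\epsilon\ge0$, the result is at most
$$(e^{2Z}+1)\,P(\ell>\epsilon-Z)\le2(e^{2Z}+1)\,H_{e^{\epsilon-Z-1}}(P\|P').$$
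For $\epsilon\le0$, it is at most
$$2e^{\epsilon+Z}P'(\ell<\epsilon+Z)\le2\int\big[e^{\epsilon+Z+1}dP'-dP\big]_+.$$
By log-concavity, $k(\epsilon)/k(\epsilon-Z-1)$ is bounded for $\epsilon\ge0$, and $k(\epsilon)/k(\epsilon+Z+1)$ is bounded for $\epsilon\le0$. So both tails are bounded by a constant times the finite integral in (2.2). Dominated convergence completes the proof. ∎

### C.4 Proof of Theorem 4.1

**Lemma C.6.** *Let $u<v$ and $u'<v'$, with $u'\le u$ and $v'\le v$. If $C(u,v)>0$, then $C(u',v')\ge0$.*

*Proof.* Suppose $C(u',v')<0<C(u,v)$. By (4.1), $0<\theta_{u'}<\theta_{v'}$ and $\theta_u<\theta_v<1$. So all four privacy losses are finite.

For $x<x'$, let $\chi(x,x')$ be the mean of $e^\epsilon$ under the density proportional to $k$ on $[x,x']$. Then $C(u,v)$ has the sign of $\Psi(u,v)-1$, where
$$\Psi(u,v)=\rho\,e^{-\ell_u-\ell_v-z}\,\chi(\ell_u+z,\ \ell_v+z).$$
The function $\chi$ is nondecreasing in both endpoints. For $d\ge0$, the ratio $k(\epsilon+d)/k(\epsilon)$ is nonincreasing, so $\chi(x+d,x'+d)\le e^d\chi(x,x')$. Consequently, raising $\ell_u,\ell_v,z$ by $d_1,d_2,d_3\ge0$ multiplies $\chi$ by at most $e^{\max(d_1,d_2)+d_3}$. Thus $\Psi$ is nonincreasing in each of $\ell_u,\ell_v,z$, and increasing in $\rho$.

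We also need to know how $\rho$ and $z$ move. Suppose $(a,b)$ is increased by $(\int_E\theta,\int_E\bar\theta)$, and every likelihood ratio on $E$ is at most the new value of $\rho$. Then $\rho$ has not increased and $z$ has not decreased. If every ratio is at least the new value, the opposite inequalities hold. For $\kappa>0$, this is because the new $\rho$ is a weighted mean of the old one and $\int_E\theta/\int_E\bar\theta$, and $z=-\beta\log\rho$. In the Poisson case it follows from $\rho=1$ and $z=m(b-a)$.

By (C.1), $\rho(u,v)>e^{\ell_u}$. Apply the last paragraph to the move from $(u',v)$ to $(u,v)$, with $E=(u',u)$. It gives
$$\Psi(u',v)\ge\Psi(u,v)>1.$$
Likewise $\rho(u',v')<e^{\ell_{v'}}$. The move from $(u',v)$ to $(u',v')$, with $E=(v',v)$, gives
$$\Psi(u',v)\le\Psi(u',v')<1.$$
This is a contradiction. ∎

*Proof of Theorem 4.1.* Lemma C.5 gives $H_f^*\le H_f[\uparrow]+\iint[C]_+$. It remains to construct a score that attains this value.

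Let $\Omega$ be the set of $(u',v')$ with $u'<v'$ such that $C(u,v)>0$ for some $u<v$ with $u\ge u'$ and $v\ge v'$. Then $C\le0$ outside $\Omega$, and $C\ge0$ on $\Omega$ by Lemma C.6.

Let $u^*$ be the supremum of the first coordinates in $\Omega$, with $u^*=0$ if $\Omega$ is empty. For $u<u^*<v$ define
$$V(u)=\sup\{v':(u,v')\in\Omega\},\qquad U(v)=\mathrm{Leb}\{u'<u^*:V(u')>v\}.$$
Both functions are nonincreasing, and $V\ge u^*$. Hence the score
$$S(u)=V(u)-u\quad(u<u^*),\qquad S(v)=v-U(v)\quad(v>u^*)$$
is U-shaped.

Take $u<u^*<v$. If $v<V(u)$, then $U(v)\ge u$, so $S(v)<S(u)$. If $v>V(u)$, then $U(v)\le u$, so $S(v)>S(u)$. Pairs with $u<v<u^*$ lie in both $\Omega$ and $\Omega_S$, and pairs with $u^*<u<v$ lie in neither. So $\Omega_S=\Omega$ up to a null set, and (C.7) gives equality. ∎

### C.5 Proof of Proposition 4.3

Take four types with likelihood ratios $(L_0,L_1,L_2,L_3)=(0,\frac1{10},\frac14,8)$. Give them $P'$-masses
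$$q_1=q_2=0.01,\qquad q_3=0.9965/8,\qquad q_0=0.98-q_3.$$
Then $\sum q_i=\sum L_iq_i=1$. Near $L_i$ we have $f(x)=\sigma_ix-\omega_i$, where $\sigma=(0,0,10,11)$ and $\omega=(0,0,2,6)$.

Since $|z|\le m$, for small $m$ the selected likelihood ratios stay on these affine pieces. Expanding $w$ gives, uniformly over schedules,
$$J=mH_f(P\|P')-m^2\iint_{i\text{ before }j}(\sigma_jL_iL_j-\omega_j)\,dP'\,dP'+O(m^3).$$
In the coefficient of $m^2$, putting type $i$ before type $j$ rather than after it gains
$$c_{ij}=\omega_j-\omega_i-(\sigma_j-\sigma_i)L_iL_j$$
per unit of product mass. Here $c_{0j}\ge0$, $c_{12}=1.75$, $c_{23}=2$ and $c_{31}=2.8$.

Measure each ranking by its loss relative to satisfying every pairwise preference. The order $0,2,3,1$ loses $c_{12}q_1q_2=1.75\cdot10^{-4}$. A U-shaped score never ranks a point of type 2 ahead of both a point of type 1 and a point of type 3. So in every such triple, either 3 precedes 2 or 1 precedes 3. Averaging over triples, its loss is at least
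$$\min(c_{23}q_2q_3,\ c_{31}q_1q_3)>2\cdot10^{-3}.$$
For small $m$, the order $0,2,3,1$ therefore gives a larger divergence than every U-shaped score. ∎

## Appendix D. Proofs for Sections 5 and 6

### D.1 Proof of Proposition 5.3

Every $\epsilon_0$-DP mechanism is dominated by binary randomized response, for which $L\in\{e^{-\epsilon_0},e^{\epsilon_0}\}$ (Kairouz et al., 2015). The value of $c(L)/L^\alpha$ at $e^{\epsilon_0}$ minus its value at $e^{-\epsilon_0}$ is
$$2(\alpha-1)\sinh(\alpha\epsilon_0)-2\alpha\sinh((\alpha-1)\epsilon_0).$$
This is nonnegative because $\sinh(x)/x$ increases for $x>0$. So $c(L)\ge rL^\alpha$ at both points, where
$$r=e^{(\alpha-1)\epsilon_0}\big(1-(\alpha-1)(e^{\epsilon_0}-1)\big).$$
We have $r>0$ by assumption, and $r\le1$ because $c(L)\le L^\alpha$.

In the notation of (B.1), $\tau_t$ therefore increases from $0$ to $1$, and $dn_t\le d\tau_t/r$. The function $w$ is log-convex, and $a_t=\tau_t/\alpha+(1-1/\alpha)b_t$. Hence $w(a_t)^\alpha w(b_t)^{1-\alpha}\le w(\tau_t)$. For $f(x)=x^\alpha$ we obtain
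$$J(\pi)\le\frac1r\int_0^1w(\tau)\,d\tau=\frac{\mathbb P(K\ge1)}r.$$
Lemma A.1 gives $H_f^*\le1/r$, which is the claim. ∎

### D.2 Proof of Corollary 6.1

Given the selected output $y$, let $M_y,M'_y$ be the laws of the final step. Write $A(y),A'(y)$ for densities with respect to a common measure. Domination gives
$$\int\big[A(y)\,dM_y-e^\epsilon A'(y)\,dM_y'\big]_+\le\int\big[A(y)\,dN-e^\epsilon A'(y)\,dN'\big]_+=F\big(A(y),A'(y)\big).$$
Equality holds for the Gaussian pair. Integrating over $y$ and taking the supremum proves the first claim.

Under $N$, the privacy loss $\log(dN/dN')$ has law $\mathcal N(\mu^2/2,\mu^2)$, and $f'(e^s)$ is the probability that it exceeds $\epsilon-s$. So $k(s)=\frac d{ds}f'(e^s)$ is the stated Gaussian density, which is positive and log-concave. Finally, $H_f(P\|P')\le1$. ∎

### D.3 Proof of Theorem 6.2

Put $\Lambda(\lambda)=\lambda\epsilon^*(1+\lambda)$ for $\lambda>0$. This is a supremum of cumulant generating functions of privacy losses, so it is convex. It is finite by Lemma A.1, since $w$ is bounded above and away from zero.

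The upper bound follows from $[1-e^{\epsilon-\ell}]_+\le e^{\lambda(\ell-\epsilon)}$ and the fact that RDP bounds of a fixed order add under adaptive composition (Mironov, 2017).

For the lower bound, fix $x'>x$ in the stated interval. Then $x'$ is a subgradient of $\Lambda$ at some $\lambda>0$. Choose points $0<\lambda_1<\lambda<\lambda_2$ at which $\Lambda$ is differentiable. Put $x_i=\Lambda'(\lambda_i)$, and write $x'=h_1x_1+h_2x_2$ with $h_i\ge0$ and $h_1+h_2=1$.

By Theorem 4.1, some selected pair $(A_i,A_i')$ attains $\epsilon^*(1+\lambda_i)$. Its cumulant generating function lies below $\Lambda$ and touches it at $\lambda_i$, so its derivative there is $x_i$. Its Cramér rate at $x_i$ is therefore $\lambda_ix_i-\Lambda(\lambda_i)$.

Use the first pair in $\lfloor h_1T\rfloor$ rounds and the second in the others. Apply Cramér's lower bound to each group of rounds. Since $x<x'$, the total privacy loss on the first dataset exceeds $Tx+1$ with probability at least
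$$\exp\Big(-T\sum_{i=1}^2h_i\big(\lambda_ix_i-\Lambda(\lambda_i)\big)-o(T)\Big).$$
The quantity $\delta_T(Tx)$ is at least $1-e^{-1}$ times this probability. As $\lambda_1,\lambda_2\to\lambda$, the sum tends to $\lambda x'-\Lambda(\lambda)=I(x')$. Hence
$$\liminf_{T\to\infty}\frac1T\log\delta_T(Tx)\ge-I(x').$$
The function $I$ is finite and convex on the stated open interval, so it is continuous there. Let $x'\downarrow x$. ∎

### D.4 Proof of Proposition 6.3

Fix $\epsilon\ge0$, and put $p=e^{\epsilon_0}/(1+e^{\epsilon_0})$ and $t=\epsilon/(e^{\epsilon_0}-1)$. For large $m$, define a pair on the outputs $(\star,0,1)$ by
$$Q=\Big(\frac tm,\ \bar p-\frac tm,\ p\Big),\qquad Q'=\Big(\frac{e^{\epsilon_0}t}m,\ p-\frac{e^{\epsilon_0}t}m,\ \bar p\Big).$$
All likelihood ratios equal $e^{\pm\epsilon_0}$, so the pair is $\epsilon_0$-DP in both directions. Give $\star$ the highest score, and give $0$ and $1$ equal scores.

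By Poisson thinning, $A(1)\to pe^{-t}$ and $A'(1)\to\bar p\exp(-e^{\epsilon_0}t)$ as $m\to\infty$. Thus
$$A(1)-e^\epsilon A'(1)\to\tanh(\epsilon_0/2)\,\exp\Big(-\frac{\epsilon}{e^{\epsilon_0}-1}\Big).$$
The pair $(B_m,B'_m)$ dominates both $(A,A')$ and $(A',A)$. So this limit is a lower bound on the lower limits of both $H_{e^\epsilon}(B_m\|B_m')$ and $H_{e^\epsilon}(B_m'\|B_m)$.

For the KL divergence, (2.2) reads
$$D_1(B_m\|B_m')=\int_0^\infty\Big(H_{e^\epsilon}(B_m\|B_m')+e^{-\epsilon}H_{e^\epsilon}(B_m'\|B_m)\Big)d\epsilon.$$
By Fatou's lemma, its lower limit is at least
$$\tanh(\epsilon_0/2)\,\big((e^{\epsilon_0}-1)+(1-e^{-\epsilon_0})\big)=4\sinh^2(\epsilon_0/2).\qquad∎$$
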